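\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hth}{\hat\theta}
\newcommand{\av}[1]{\langle #1\rangle_t}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Critical Window of the\\ Multidimensional Random Subset Sum Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

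\begin{document}
\maketitle

\begin{abstract}
In the multidimensional Random Subset Sum Problem, one draws independent standard normal vectors in $\R^d$ until every point of $[-1,1]^d$ is within maximum-norm distance $\eps$ of one of their subset sums. Becchetti et al.\ showed that $O(d^3\log\frac1\eps\cdot(\log\frac1\eps+\log d))$ vectors suffice with high probability.

We find the limit law of the number $N$ of vectors needed, as $d\to\infty$, for every $\eps=\eps(d)\in(0,1)$ with $\ln\ln\frac3\eps=o(\sqrt d)$. There is an explicit $n_*\sim d\log_2(\sqrt d/\eps)$ such that $(N-n_*)/\sqrt d$ is asymptotically normal, with mean $0$ and variance $1/(2\ln^2 2)$. The value $n_*$ comes from a replica-symmetric formula and exceeds the first-moment prediction by $\Omega(d)$. In the same regime, approximating the whole cube takes only $o(\sqrt d)$ more vectors than approximating any one of its points that the empty sum misses. As an application, we obtain the corresponding threshold for universality of the Gaussian Neural Net Evolution model.
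\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent standard normal vectors in $\R^d$, and let $\eps\in(0,1)$. The \emph{Random Subset Sum Problem (RSSP)} asks how large $n$ has to be for a target $z$ to admit a set $S\subseteq[n]$ with
\[
 \Bigl\|z-\sum_{i\in S}X_i\Bigr\|_\infty\le\eps .
\]
We write $N_z$ for the least such $n$, and $N=\sup_{z\in[-1,1]^d}N_z$ for the sample size at which all targets in the cube can be approximated.

In one dimension, Lueker \cite{Lue98} proved that a sample of size $O(\log\frac1\eps)$ is enough. His theorem has become a basic tool in the theory of neural network pruning \cite{PRN20}, and this motivated the following extension.

\begin{theorem}[Becchetti et al.\ \cite{BCC22}]\label{thm:old}
There is a universal constant $C$ such that, if $n\ge Cd^3\log_2\frac1\eps\cdot(\log_2\frac1\eps+\log_2 d)$, then with high probability every $z\in[-1,1]^d$ is within maximum-norm distance $2\eps$ of a subset sum of $X_1,\dots,X_n$.
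\end{theorem}

A volume argument gives only $N\ge d\log_2\frac1\eps$. We close this gap in high dimension, and we do so precisely enough to identify the fluctuations of $N$.

The centre of the transition is defined as follows. For $Z\sim\cN(0,1)$ and $\gamma\ge0$, put
\[
 q(\gamma)=\E\tanh(\gamma+\sqrt\gamma Z),\qquad I(\gamma)=\gamma-\E\ln\cosh(\gamma+\sqrt\gamma Z).
\]
For $0\le\alpha\le\alpha_0$, where $\alpha_0$ is a small universal constant, let $\gamma=\gamma(\alpha)$ be the smallest solution of $\gamma(1-q(\gamma))=\alpha$, and let
\begin{equation}\label{eq:R}
 R(\alpha)=I(\gamma)+\frac\alpha2\ln(1-q(\gamma))=\frac\alpha2-\frac{\alpha^2}4-\frac{\alpha^3}{12}+O(\alpha^4).
\end{equation}
For large $d$, the function
\begin{equation}\label{eq:Psi}
 \Psi(n)=n\ln2-\frac d2\ln\frac{\pi n}{8\eps^2}-nR(d/n)
\end{equation}
has exactly one real zero $n_*=n_*(d,\eps)$ in $[d/\alpha_0,\infty)$. It satisfies
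\begin{equation}\label{eq:nstar}
 n_*=d\Bigl(\log_2\frac{\sqrt d}\eps+\frac12\log_2\log_2\frac{\sqrt d}\eps+\frac12\log_2\frac{\pi e}8+o(1)\Bigr).
\end{equation}
These elementary facts are checked in Claim~\ref{cl:scalar}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let $d\to\infty$, and let $\eps=\eps(d)\in(0,1)$ satisfy $\ln\ln\frac3\eps=o(\sqrt d)$. Then, for every fixed $x\in\R$,
\[
 \Pr\bigl[N\le n_*+x\sqrt d\bigr]\longrightarrow\Pr\bigl[Z\le x\sqrt2\ln2\bigr].
\]
More precisely, with $n_0=\lfloor n_*\rfloor$,
\begin{equation}\label{eq:main}
 N=n_*+\frac1{2\ln2}\Bigl(\frac{\|X_1+\dots+X_{n_0}\|_2^2}{n_0}-d\Bigr)+o_P(\sqrt d).
\end{equation}
Both statements also hold for $N_z$, for any deterministic $z=z(d)$ with $\eps<\|z\|_\infty\le1$.
\end{theorem}

Here $o_P(\sqrt d)$ denotes a term that tends to $0$ in probability after division by $\sqrt d$. Thus, if $\omega\to\infty$ arbitrarily slowly, then with high probability $n_*+\omega\sqrt d$ vectors approximate the whole cube, while $n_*-\omega\sqrt d$ vectors fail even for the target $(1,0,\dots,0)$. For fixed $\eps$, the bound $O(d^3\log d)$ of Theorem~\ref{thm:old} becomes $(\frac12+o(1))\,d\log_2 d$, and the order of the remaining uncertainty, $\sqrt d$, is intrinsic.

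The hypothesis on $\eps$ allows constant errors, errors $2^{-\mathrm{poly}(d)}$, and even $\eps=\exp(-\exp(d^{0.49}))$. Unlike Theorem~\ref{thm:old}, our result is asymptotic in $d$. It also leaves the size of the subsets free, whereas \cite{BCC22} obtains subsets of size $n/(6\sqrt d)$.

\paragraph{Organisation of the paper.}
Section~\ref{sec:related} reviews earlier results and the techniques we borrow, and Section~\ref{sec:overview} outlines the argument. Section~\ref{sec:prelim} fixes the notation for the proof of Theorem~\ref{thm:main}, which occupies Section~\ref{sec:proof}. Section~\ref{sec:nne} gives the application, and Section~\ref{sec:tight} compares $n_*$ with the first-moment prediction. Standard tools and two deferred proofs are in the Appendix.

\section{Related work}\label{sec:related}

Lueker's theorem received a shorter proof in \cite{CDG23}, and a discrete version was recently developed in \cite{KN26}. In higher dimension, the problem with a single target arose in the study of integrality gaps of random integer programs \cite{DF89,BDHT23,BDM23}. The closest work to ours is \cite{BCC22}. It applies the second-moment method to subsets with small pairwise intersections, and then repeats the experiment on disjoint batches of vectors to handle all targets. A variant for dependent coordinates was used for structured pruning in \cite{CDN23}. These bounds lose at least polynomial factors in $d$. We know of no published result that locates $N$ to within $o(d)$ in growing dimension.

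More is known about the symmetric problem of making a \emph{signed} sum of Gaussian vectors small. Costello \cite{Cos09} found its limit law in fixed dimension, and Turner, Meka and Rigollet \cite{TMR20} obtained sharp asymptotics for $d=o(n)$. For $d$ proportional to $n$ the problem is the symmetric binary perceptron, whose critical window was studied in \cite{Alt22} and shown to have constant width in \cite{SS23}. In those results there is one target, it is the centre of symmetry, and the first moment gives the threshold. None of this is true of the RSSP.

Our proof draws on several known ideas. Counting integer points through a maximum-entropy product measure is due to Barvinok and Hartigan \cite{BH10}, and the correction we add to the entropy is of Thouless--Anderson--Palmer (TAP) type \cite{TAP77}. Ding and Sun \cite{DS19} and Bolthausen \cite{Bol19} computed moments conditionally on an approximate TAP solution. Huang \cite{Hua24} conditioned on an exact one, using the Kac--Rice formula and concentration of its determinant. Our Lemma~\ref{lem:decomp} follows his strategy in a convex setting. The function $R$ is a branch of the noiseless case of Tanaka's replica-symmetric formula for random linear channels \cite{Tan02}, and we derive it from Gordon's comparison theorem \cite{Gor88,TOH15}. Viewing a partition function as a Brownian martingale goes back to Comets and Neveu \cite{CN95}. Squaring the measure of the uncovered set with each new summand is an idea of Erd\H os and R\'enyi \cite{ER65}.

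\section{Overview of our analysis}\label{sec:overview}

\subsection{Insights on the difficulty of the problem}

Given the sample, the $2^n$ subset sums form a cloud with centre $T_n/2$, where $T_n=X_1+\dots+X_n$, and covariance close to $\frac n4\Id$. If the cloud were normal, about
\[
 2^n(2\eps)^d(\pi n/2)^{-d/2}\exp\bigl(-\|T_n\|_2^2/(2n)\bigr)
\]
sums would approximate a target near the origin. Since $\|T_n\|_2^2/n$ has the $\chi^2_d$ distribution, this heuristic explains the random term in \eqref{eq:main}.

It gives the wrong centre, however, because it sees only the term $\alpha/2$ of \eqref{eq:R}. For fixed $\eps$, the next two terms move the threshold by amounts of order $d/\log d$ and $d/\log^2d$, both far larger than the window. We therefore cannot replace the cloud by a normal distribution.

A second obstacle is the passage from one target to all of them. Repeating the experiment even once would double the sample size, and we can spend only $o(\sqrt d)$ further vectors. To work with so few, we need a much smaller failure probability for a single target than a direct second-moment bound provides.

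\subsection{Our approach}

We first solve a concave program for a fractional solution $p\in(0,1)^n$. Its optimal value plays the role of the logarithm of the number of solutions. We condition on $p$ and on the Lagrange multiplier, and show that the rest of the sample is Gaussian up to total variation $o(1)$. A conditional first moment then gives the lower bound on $N_z$.

For the upper bound, we reveal the remaining Gaussian matrix along a Brownian motion and follow the conditional expectation of a weighted count of solutions. A computation with many replicas shows that the logarithm of this martingale has bounded quadratic variation, outside an event of very small probability. Hence the targets that are missed have very small Gaussian measure.

Finally, $r=o(\sqrt d)$ new vectors provide $r-1$ independent shifts through a Hadamard matrix. By hypercontractivity, these raise the measure of the missed set to a power of order $r$. A further $O(\log(n/d))$ vectors remove what is left.

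\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $x\cdot y$ for the inner product, $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\one$ for the all-ones vector. A \emph{Gaussian matrix} is a $d\times n$ matrix with independent $\cN(0,1)$ entries. The matrix with columns $X_1,\dots,X_n$ is $X$, so the subset sums are the vectors $Xs$ with $s\in\{0,1\}^n$. The law $\cN(0,v\,\Id)$ on $\R^d$ is $\mu_v$, and its density is $\varphi_v$. We put $\binom n{\le j}=\sum_{i\le j}\binom ni$. The letters $c,C$ denote positive universal constants that may change between occurrences. Limits are taken as $d\to\infty$, and $d$ is always assumed large. We abbreviate ``with probability $1-o(1)$'' to w.h.p., and use $O_P$ and $o_P$ for orders in probability.

\paragraph{Parameters.}
In this section and the next, $\eps$ is as in Theorem~\ref{thm:main}, $n=n_*+O(\sqrt d)$ is an integer, and $\alpha=d/n$. By \eqref{eq:nstar},
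\begin{equation}\label{eq:regime}
 \alpha\to0,\qquad 1/\alpha\asymp\ln(d/\eps)\asymp\ln(n/\eps),\qquad \ln n=o(\sqrt d).
\end{equation}
We use the auxiliary scale $w=(d^2\ln n)^{1/5}$, for which
\begin{equation}\label{eq:w}
 \ln n=o(w),\qquad w=o(\sqrt d),\qquad d\ln n=o(w^3).
\end{equation}
The quantity that decides whether $n$ vectors suffice is
\[
 \Lambda_n=\Psi(n)-\tfrac12\bigl(\|X\one\|^2/n-d\bigr).
\]
The following estimate, proved in Appendix~\ref{app:proofs}, disposes of small subsets and of pairs of similar subsets.

\begin{lemma}\label{lem:count}
There is a constant $\delta\in(0,\frac1{100})$ such that $\binom n{\le36j}(\eps/\sqrt j)^d\le e^{o(d)}$, uniformly over the integers $1\le j\le\delta n$.
\end{lemma}

\paragraph{The concave program.}
For $p\in[0,1]^n$, let
\[
 H(p)=-\sum_i\bigl(p_i\ln p_i+(1-p_i)\ln(1-p_i)\bigr),\qquad V(p)=\sum_ip_i(1-p_i)=\frac n4-\|p-\tfrac12\one\|^2 .
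\]
Fix a smooth increasing function $\chi$ on $[0,1]$ that equals $\ln$ on $[\frac12,1]$, and set
\[
 \cF(p)=H(p)-\frac d2\ln\frac{\pi n}2-\frac d2\,\chi\bigl(4V(p)/n\bigr).
\]
Thus $\cF=H-\frac d2\ln(2\pi V)$ whenever $V\ge n/8$. Let $\Delta=\mathrm{diag}(p_i(1-p_i))$. The Hessian of $H$ is $-\Delta^{-1}$, and that of the last term has norm $O(\alpha)$. So $\cF$ is strongly concave, and on $(0,1)^n$ the matrix $D=(-\nabla^2\cF(p))^{-1}$ satisfies
\begin{equation}\label{eq:D}
 \tfrac12\Delta\preceq D\preceq2\Delta\preceq\tfrac12\Id .
\end{equation}
Let $\psi(x)=\max_p\{x\cdot p+\cF(p)\}$. The maximiser $p(x)$ is unique, and it lies in $(0,1)^n$ because the entropy has infinite slope at the boundary. By the implicit function theorem, $\psi$ is smooth, with $\nabla\psi(x)=p(x)$ and $\nabla^2\psi=D$. In particular, $p(\cdot)$ is $\frac12$-Lipschitz. By symmetry, $p(0)=\frac12\one$.

\section{Proof of the main result}\label{sec:proof}

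\subsection{Conditioning on a fractional solution}

The value of the concave program is computed in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:value}
Let $A$ be a Gaussian matrix, and let $\zeta\sim\mu_1$ be independent of it. Then
\[
 \max\{\cF(p):p\in[0,1]^n,\ Ap=\zeta\}+d\ln(2\eps)=\Psi(n)-\tfrac12\bigl(\|A\one\|^2/n-d\bigr)+o_P(\sqrt d).
\]
\end{lemma}

Next we describe the sample given the optimiser. For nonzero $\theta\in\R^d$ and $p\in(0,1)^n$, we write $\hth=\theta/\|\theta\|$ and $V=V(p)$. We let $\Pi$ and $P$ be the orthogonal projections onto $\theta^\perp$ and $p^\perp$, and put $\Sigma=\Pi+\frac1n\hth\hth^\top$.

\begin{lemma}\label{lem:decomp}
On an enlarged probability space, there are random data $\cD=(\theta,\xi,p,(b_s)_{s\in\{0,1\}^n})$, with $\theta,b_s\in\R^d$, $\xi\in\R^n$ and $p\in(0,1)^n$, and a Gaussian matrix $G$ independent of $\cD$, such that w.h.p.:
\begin{itemize}
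\item[(i)] $0<\|\theta\|\le100\sqrt\alpha$, $\|p-\frac12\one\|\le100\sqrt d$, and $\ln\frac{p_i}{1-p_i}=\|\theta\|\xi_i-\frac d{2V}(1-2p_i)$ for all $i$;
\item[(ii)] $\|\xi\|\le2\sqrt n$, $|\xi\cdot p|\le2\sqrt d$, and $1\le|\xi_i|\le2$ for at least $n/4$ indices $i$;
\item[(iii)] $\|\Pi b_s\|\le12\sqrt d$ and $|\hth\cdot b_s-\xi\cdot s|\le4w^{1/4}$ for all $s$;
\item[(iv)] $Xs=\widetilde X_s$ for all $s$, where $\widetilde X_s=b_s+\Sigma^{1/2}GPs$.
\end{itemize}
Moreover, $\Lambda:=H(p)-\frac d2\ln(2\pi V)+d\ln(2\eps)$ satisfies $\Lambda=\Lambda_n+o_P(\sqrt d)$.
\end{lemma}

\begin{proof}
Write $X=\sqrt{1-1/n}\,A+A'/\sqrt n$, where $A,A'$ are independent Gaussian matrices, and let $\zeta\sim\mu_1$ be independent of both. Let $\theta$ minimise $\psi(A^\top\theta)-\theta\cdot\zeta$, which is almost surely a strictly convex function. Set $\xi=A^\top\hth$ and $p=p(A^\top\theta)$. Then $Ap=\zeta$, and $p$ maximises $\cF$ subject to this constraint. If there is no nonzero minimiser, we give the data fixed values violating (i).

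\emph{Size of the optimiser.} Let $\mathcal R$ be the event that $\|A\|\le2\sqrt n$ and that, for every unit vector $v$, at least $n/4$ entries of $A^\top v$ have modulus in $[1,2]$. Since $\Pr[1\le|Z|\le2]>0.27$ and $d=o(n)$, tools (T1) and (T2) of Appendix~\ref{app:tools} give $\Pr[\mathcal R^c]\le e^{-cn}$. Suppose that $\mathcal R$ holds, that $\|A\one\|\le2\sqrt{nd}$ and that $\|\zeta\|\le2\sqrt d$. As $\chi\le0$, we have $\psi(x)-\psi(0)\ge\sum_i(x_i/2+\ln\cosh(x_i/2))$. Hence, for all $v\in\R^d$,
\[
 \psi(A^\top v)-v\cdot\zeta-\psi(0)\ge\frac n4\ln\cosh\frac{\|v\|}2-2\sqrt{nd}\,\|v\| .
\]
The right side is positive when $\|v\|=100\sqrt\alpha$. So the minimiser exists and has norm at most $100\sqrt\alpha$. It is almost surely nonzero, because $\zeta\ne A\one/2$. The Lipschitz bound on $p(\cdot)$ and the equation $A^\top\theta+\nabla\cF(p)=0$ give the rest of (i). Since $\xi\cdot p=\hth\cdot\zeta$, (ii) holds too.

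\emph{The conditional law.} We have
\begin{equation}\label{eq:split}
 A=\hth\xi^\top+\Pi\zeta\,p^\top/\|p\|^2+\Pi AP .
\end{equation}
For $A$ of full rank, the map $\theta\mapsto Ap(A^\top\theta)$ is injective, with Jacobian $ADA^\top\succ0$. We change variables from $\zeta$ to $\theta$. On the event that the minimiser exists, the pair $(A,\theta)$ has density proportional to
\[
 e^{-\|A\|_F^2/2}\,\varphi_1(Ap)\,\det(ADA^\top).
\]
Fix $\theta\neq0$. The vector $\xi$ determines $p$ and $D$. Under the weight $e^{-\|A\|_F^2/2}$, given $\xi$, the matrix $\Pi AP$ is independent of $Ap$ and is standard normal on the space $\{M:M=\Pi MP\}$. Therefore, given $(\theta,\xi,\zeta)$, the true law of $\Pi AP$ has density proportional to $\det(ADA^\top)$ with respect to this normal law. With $D$ fixed, \eqref{eq:D} gives
\[
 \|\nabla_A\ln\det(ADA^\top)\|_F^2=4\|(ADA^\top)^{-1}AD\|_F^2\le2\tr\bigl((ADA^\top)^{-1}\bigr).
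\]
By (T4), the squared total variation distance between the two laws is at most the conditional expectation of $\tr((ADA^\top)^{-1})$.

We bound the expectation of this trace on the event (i)--(ii), which is determined by $(\theta,\xi)$. On that event, all but $O(d)$ of the $p_i$ lie in $[\frac14,\frac34]$. If $\mathcal R$ also holds, then $ADA^\top\succeq cn\,\Id$ by \eqref{eq:D}, and the trace is $O(\alpha)$. Whether or not $\mathcal R$ holds, (i)--(ii) give $|\ln\frac{p_i}{1-p_i}|\le C\sqrt d$, so the trace is at most $e^{C\sqrt d}\tr((AA^\top)^{-1})$. The last trace is a sum of $d$ reciprocals of $\chi^2_{n-d+1}$ variables, so its $L^2$ norm is at most $1$. By Cauchy--Schwarz, $\mathcal R^c$ contributes at most $e^{C\sqrt d-cn}$. The expectation is thus $o(1)$. A conditional maximal coupling now yields a Gaussian matrix $G_0$, independent of $(\theta,\xi,\zeta,A')$, with $\Pi AP=\Pi G_0P$ w.h.p.

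\emph{Adding $A'$.} Define
\[
 b_s=\sqrt{1-1/n}\,(\xi\cdot s)\,\hth+\frac{p\cdot s}{\|p\|^2}\Bigl(\sqrt{1-1/n}\;\Pi\zeta+\frac{A'p}{\sqrt n}\Bigr).
\]
Given $(\theta,\xi,\zeta,A'p)$, the matrix $\sqrt{1-1/n}\,\Pi G_0P+A'P/\sqrt n$ has the law of $\Sigma^{1/2}GP$ for a Gaussian matrix $G$. We can therefore write it in this form with $G$ independent of $\cD$, and (iv) follows from \eqref{eq:split}. Next, $|p\cdot s|/\|p\|^2\le3$ and $|\xi\cdot s|\le2n$. Also, w.h.p., $\|A'p\|\le2\sqrt{nd}$ and $|\hth\cdot A'p|\le w^{1/4}\sqrt n$. This gives (iii). The last assertion follows from Lemma~\ref{lem:value}, since $\|A\one\|^2/n-\|X\one\|^2/n=o_P(\sqrt d)$ by (T1).
\end{proof}

Call the data \emph{good} if (i)--(iii) hold. All estimates below are uniform over good data. For such data $V=n/4-O(d)$. Let $\Pr_p$ be the law on $\{0,1\}^n$ with independent coordinates of means $p_i$, and define
\[
 x_s=\xi\cdot(s-p),\qquad \ell_s=(\one-2p)\cdot(s-p),\qquad a_s=\frac{p\cdot(s-p)}{\|p\|},\qquad \sigma_s=\|Ps\| .
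\]
From $(s_i-p_i)^2=p_i(1-p_i)+(1-2p_i)(s_i-p_i)$ and from (i), respectively, we get
\begin{equation}\label{eq:ident}
 \sigma_s^2=V+\ell_s-a_s^2,\qquad \ln\Pr\nolimits_p[s]=-H(p)+\|\theta\|x_s-\frac d{2V}\ell_s .
\end{equation}

\subsection{Below the threshold}

\begin{lemma}\label{lem:below}
Fix $\kappa>0$, and let $z$ be deterministic with $\eps<\|z\|_\infty\le1$. Then
\[
 \Pr\bigl[\Lambda_n\le-\kappa\sqrt d\ \text{ and }\ N_z\le n\bigr]\to0 .
\]
\end{lemma}

\begin{proof}
The empty set does not approximate $z$. A set of size $j\ge1$ does so with probability at most $(2\eps/\sqrt{2\pi j})^d\le(0.8\,\eps/\sqrt j)^d$. By Lemma~\ref{lem:count}, the sets of size at most $\delta n$ or at least $(1-\delta)n$ contribute at most $0.8^de^{o(d)}$ in total. (For the large sets, use the lemma with $j=\lfloor\delta n\rfloor$.)

Fix good data, and consider any remaining $s$. Its distance from the line $\R\one$ is at least $\sqrt{\delta(1-\delta)n}$, and its projection onto $\R p$ is within $300\sqrt d$ of that line. Hence $cn\le\sigma_s^2\le n$. The vector $\widetilde X_s$ is normal with mean $b_s$ and covariance $\sigma_s^2\Sigma$, so its variance along $\hth$ is at most $1$. If $\|y-z\|_\infty\le\eps$, then $|\hth\cdot(y-b_s)|\ge|x_s|-5\sqrt d$ by (ii) and (iii). Thus
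\[
 \Pr\bigl[\|\widetilde X_s-z\|_\infty\le\eps\bigm|\cD\bigr]\le\sqrt n\,(2\eps)^d(2\pi\sigma_s^2)^{-d/2}\exp\bigl(-\tfrac12(|x_s|-5\sqrt d)_+^2\bigr).
\]
Uniformly in $x\in\R$, we have $\|\theta\||x|-\frac12(|x|-5\sqrt d)_+^2\le C\sqrt{\alpha d}$. By \eqref{eq:ident}, the last display is therefore at most
\[
 e^{\Lambda+o(\sqrt d)}\,\Pr\nolimits_p[s]\,\exp\Bigl(\frac d{2V}\ell_s-\frac d2\ln\Bigl(1+\frac{\ell_s-a_s^2}V\Bigr)\Bigr).
\]
The argument of the logarithm is at least $c$, and $u-\ln(1+u)\le Cu^2$ when $1+u\ge c$. As $a_s^2\le n$, the final exponent is at most $C\alpha(\ell_s^2/n+a_s^2)$. Both $\ell_s/\sqrt n$ and $a_s$ have the form $v\cdot(s-p)$ with $\|v\|\le1$. By (T3) and Cauchy--Schwarz, $\exp(C\alpha(\ell_s^2/n+a_s^2))$ has $\Pr_p$-mean $O(1)$.

Summing over $s$, the conditional probability that some remaining $\widetilde X_s$ approximates $z$ is at most $e^{\Lambda+o(\sqrt d)}$. This tends to $0$ when $\Lambda\le-\kappa\sqrt d/2$, and Lemma~\ref{lem:decomp} finishes the proof.
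\end{proof}

\subsection{A hitting lemma}

The next lemma takes the place of the second-moment method. Its hypotheses say that the directions $u_s$ are spread out, that nearly parallel pairs are rare, and that the expected number of hits is large.

\begin{lemma}\label{lem:hit}
Let $\nu$ be a probability measure on a finite set $\cB$. For $s\in\cB$, let $u_s\in\R^n$ be a unit vector, and let $Q_s\subseteq\{y\in\R^d:\|y\|^2\le w\}$ be a compact set of positive volume. Write $\rho_{ss'}=u_s\cdot u_{s'}$, and suppose that
\begin{itemize}
\item[(a)] $\sum_s\nu(s)e^{v\cdot u_s}\le\exp(w+2\|v\|^2/n)$ for all $v\in\R^n$;
\item[(b)] $\sum_{s\ne s':\,|\rho_{ss'}|>1/50}\nu(s)\nu(s')(1-\rho_{ss'}^2)^{-d/2}\le e^{-d/5}$;
\item[(c)] $\nu(s)(2\pi)^{d/2}/\vol(Q_s)\le e^{-3w}$ for all $s$.
\end{itemize}
If $G$ is a Gaussian matrix, then with probability at least $1-e^{-cw^2}$ some $s\in\cB$ satisfies $\dist(Gu_s,Q_s)\le\eps/n^2$.
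\end{lemma}

\begin{proof}
Let $(B_t)$ be a $d\times n$ matrix of independent Brownian motions with $B_1=G$. We work on $[0,t_*]$, where $1-t_*=\eps^2/n^8$. By \eqref{eq:regime},
\begin{equation}\label{eq:time}
 \int_0^{t_*}\frac{dt}{1-t}\le\frac C\alpha .
\end{equation}
Let $\bar\nu$ be the law of $(s,y)$, where $s\sim\nu$ and $y$ is uniform on $Q_s$. Put
\[
 g=\frac{y-B_tu_s}{\sqrt{1-t}},\qquad Z_t(s,y)=\frac{\varphi_{1-t}(y-B_tu_s)}{\varphi_1(y)}=\frac{e^{(\|y\|^2-\|g\|^2)/2}}{(1-t)^{d/2}},\qquad M_t=\int Z_t\,d\bar\nu .
\]
Then $M$ is a positive continuous martingale with $M_0=1$. Let $\av{\cdot}$ denote the average over independent \emph{replicas} $(s_a,y_a)$, $a=1,2,\dots$, drawn from $Z_t\,d\bar\nu/M_t$. We write $u_a$, $g_a$ and $\rho_{ab}$ for the associated quantities. By It\^o's formula, $\ln M_t=Y_t-\frac12[Y]_t$, where $Y$ is a continuous local martingale with $Y_0=0$ and
\[
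 d[Y]_t=\frac{\Gamma_t\,dt}{1-t},\qquad \Gamma_t=\|\av{g_1u_1^\top}\|_F^2=\av{\rho_{12}\;g_1\cdot g_2}.
\]
We will show that $\Gamma_t$ is essentially $O(\alpha)$ on the event $\cA_t=\{M_t\ge e^{-w}\}$. To do so we use $k=\lceil w/\alpha\rceil$ replicas. Note that $kw=o(n)$.

\emph{Step 1: deterministic bounds.} On $\cA_t$ we have $\av{e^{\|g_1\|^2/2}}\le(1-t_*)^{-d/2}e^{3w/2}\le e^{Cn}$. Also, since $\varphi_{1-t}$ integrates to $1$, any fixed $s$ has probability at most $e^{3w/2}\nu(s)(2\pi)^{d/2}/\vol(Q_s)$ under $\av{\cdot}$. By (c), on $\cA_t$,
\begin{equation}\label{eq:determ}
 \av{\|g_1\|^4}\le Cn^2,\qquad \av{1\{s_1=s_2\}}\le e^{-w}.
\end{equation}

\emph{Step 2: averaging over $B_t$.} Fix $j$ pairs $(s_a,y_a)$. Let $E=(\rho_{ab})_{a,b\le j}-\Id$, which has zero diagonal, and let $W=\sum_{a,b}E_{ab}\,g_a\cdot g_b$. Suppose that $\|E\|\le\frac1{10}$ and $\lambda\in\{0,1\}$. In each of the $d$ coordinates, the vector $(B_tu_a)_{a\le j}$ has covariance $t(\Id+E)$. The factor $e^{\lambda W}$ turns the product of the kernels $\varphi_{1-t}$ into a normal density of covariance $(1-t)(\Id-2\lambda E)^{-1}$, multiplied by $\det(\Id-2\lambda E)^{-1/2}$, again in each coordinate. We convolve the two normal densities and bound the result by its maximum. This gives
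\begin{equation}\label{eq:anneal}
 \E\Bigl[e^{\lambda W}\prod_{a\le j}Z_t(s_a,y_a)\Bigr]\le e^{jw/2}\det\bigl(\Id+t(1-2\lambda)E-2\lambda tE^2\bigr)^{-d/2}\le e^{jw/2+2d\|E\|_F^2}.
\end{equation}
The last step uses $\tr E=0$ and $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$. For $j=2$ and $\lambda=0$, the first inequality needs no condition on $\|E\|$, and it gives the bound $e^w(1-\rho_{12}^2)^{-d/2}$. We apply these estimates through the inequality
\begin{equation}\label{eq:pass}
 \E\bigl[\av f;\cA_t\bigr]\le e^{jw}\int\E\Bigl[f\prod_{a\le j}Z_t(s_a,y_a)\Bigr]d\bar\nu^{\otimes j},
\end{equation}
valid for every nonnegative function $f$ of $B_t$ and $j$ replicas.

\emph{Step 3: averaging over $\nu$.} We claim that, for $j\le k$,
\begin{equation}\label{eq:nu}
 \int_{\|E\|\le1/10}e^{4d\|E\|_F^2}\,d\nu^{\otimes j}\le e^{Cjw},\qquad \nu^{\otimes j}\bigl(\tfrac1{50}<\|E\|\le\tfrac1{10}\bigr)\le e^{Cjw-cn}.
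\end{equation}
Let $U_b$ be the matrix with columns $u_1,\dots,u_{b-1}$. If $\|E\|\le\frac1{10}$, then $\|U_b\|^2\le2$ for every $b$, and the latter condition involves only the replicas before $b$. Under it, (a) gives, with $h$ standard normal in $\R^{b-1}$,
\[
 \sum_s\nu(s)e^{8d\|U_b^\top u_s\|^2}=\E_h\sum_s\nu(s)e^{4\sqrt d\,(U_bh)\cdot u_s}\le e^w\,\E_he^{64\alpha\|h\|^2}\le e^{w+C\alpha k}\le e^{Cw}.
\]
Since $\|E\|_F^2=2\sum_b\|U_b^\top u_b\|^2$, integrating the replicas from last to first proves the first bound.

For a unit vector $v\in\R^j$, we have $v^\top Ev=2\sum_bv_b\,(U_bv_{<b})\cdot u_b$. The same order of integration gives
\[
 \int_{\|E\|\le1/10}e^{\tau\, v^\top Ev}\,d\nu^{\otimes j}\le e^{jw+16\tau^2/n}\qquad(\tau\in\R).
\]
There is a set of at most $9^j$ unit vectors such that $\|E\|\le2\max|v^\top Ev|$ over that set. Chernoff's bound and a union bound prove the second part of \eqref{eq:nu}.

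\emph{Step 4: most tuples are well conditioned.} Call a tuple of replicas \emph{bad} if $\|E\|>\frac1{50}$. Take an inclusion-minimal bad subtuple of a bad $k$-tuple, and let $j\ge2$ be its size and $E$ its matrix. If $j\ge3$, then $(j-2)E$ is the sum of the $j$ matrices obtained from $E$ by zeroing one row and the matching column. By minimality, $\|E\|\le\frac j{j-2}\cdot\frac1{50}\le\frac1{10}$. So, by \eqref{eq:determ}, on $\cA_t$ the $\av{\cdot}$-probability that a $k$-tuple is bad is at most $k^2e^{-w}+\beta_t$, where
\[
 \beta_t=k^2\av{1\{s_1\ne s_2,\ |\rho_{12}|>\tfrac1{50}\}}+\sum_{j=3}^kk^j\av{1\{\tfrac1{50}<\|E^{(j)}\|\le\tfrac1{10}\}}
\]
and $E^{(j)}$ is the matrix of the first $j$ replicas. Apply \eqref{eq:pass} and \eqref{eq:anneal} with $\lambda=0$. Using (b) for the first term, and Cauchy--Schwarz with \eqref{eq:nu} for the others, we get
\[
 \E[\beta_t;\cA_t]\le k^2e^{3w-d/5}+\sum_{j=3}^kk^je^{Cjw-cn}\le e^{-cd},
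\]
because $\ln k\le w$ and $kw=o(n)$.

\emph{Step 5: the quadratic variation.} With $k$ replicas, $k(k-1)\Gamma_t=\av W$. By \eqref{eq:pass}, \eqref{eq:anneal} with $\lambda=1$, and \eqref{eq:nu}, there is a constant $C_0$ such that
\[
 \E\bigl[\av{e^W1\{\text{not bad}\}};\cA_t\bigr]\le e^{C_0kw}.
\]
On tuples that are not bad, we use $W\le x+e^{W-x}$ with $x=(C_0+1)kw$. On bad tuples we use Cauchy--Schwarz. Here $|W|\le k\sum_a\|g_a\|^2$, so $\av{W^2}\le Ck^4n^2$ on $\cA_t$. Altogether, on $\cA_t$,
\[
 \Gamma_t\le\frac{Cw}k+Cnke^{-w/2}+\eta_t\le C\alpha+\eta_t,\qquad \eta_t=Cn\sqrt{\beta_t}+\av{e^{W-x}1\{\text{not bad}\}} .
\]
Moreover, $\E[\eta_t;\cA_t]\le Cne^{-cd}+e^{-kw}\le2e^{-w^2}$.

Stop the process when $M$ reaches $e^{-w}$, or at time $t_*$ if that comes first. By \eqref{eq:time}, Fubini's theorem and Markov's inequality, the stopped quadratic variation is at most a constant $C_1$, except with probability $C\alpha^{-1}e^{-w^2}$. If it is at most $C_1$ and $M$ reaches $e^{-w}$, then $Y$ reaches $-w/2$. By (T3), this has probability at most $e^{-w^2/(8C_1)}$. Hence $\Pr[\cA_{t_*}]\ge1-e^{-cw^2}$.

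On $\cA_{t_*}$, \eqref{eq:determ} provides a pair $(s,y)$ with $y\in Q_s$ and $\|B_{t_*}u_s-y\|\le n\sqrt{1-t_*}$. By (T1), $\|B_1-B_{t_*}\|\le n\sqrt{1-t_*}$ except with probability $e^{-n}$. Since $2n\sqrt{1-t_*}\le\eps/n^2$, the lemma follows.
\end{proof}

\subsection{Above the threshold}

\begin{lemma}\label{lem:typical}
Fix $\kappa>0$ and good data with $\Lambda\ge\kappa\sqrt d$. Let $z\in\R^d$ satisfy $\|z\|^2\le4wd$ and $|\hth\cdot z|\le(nd)^{1/4}$. Then, with probability at least $1-e^{-cw^2}$ over $G$, some $s$ satisfies $\|\widetilde X_s-z\|_\infty\le(1-1/d)\eps$.
\end{lemma}

\begin{proof}
We build a family to which Lemma~\ref{lem:hit} applies. For a large constant $C_2$, let
\[
 \cB_0=\bigl\{s\in\{0,1\}^n:\ |\xi\cdot s-\hth\cdot z|\le w^{1/4},\ \ |\ell_s|\le C_2\sqrt n,\ \ a_s^2\le\sqrt n\bigr\}.
\]
At least $n/5$ indices have both $1\le|\xi_i|\le2$ and $p_i\in[\frac14,\frac34]$. By Chebyshev's inequality, the other indices contribute at most $2\sqrt n$ to $|x_s|$ with $\Pr_p$-probability at least $\frac34$. Condition on such an outcome. The first constraint then asks a sum of independent, centred, bounded terms, of total variance $\Theta(n)$, to fall in an interval of length $2w^{1/4}$ within $O(\sqrt n)$ of zero. By the Berry--Esseen theorem, this has probability at least $(cw^{1/4}-C)/\sqrt n$. The other two constraints fail with probability $O(1/n)$ by (T3), because $\|\one-2p\|^2\le Cd$ and $n/d\ge c\ln n$. Thus $\Pr_p[\cB_0]\ge n^{-1/2}$.

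For $s\in\cB_0$, we have $\|\theta\||x_s|=O(\alpha^{1/4}\sqrt d)$ and $\sigma_s^2=V+O(\sqrt n)$. Since $d/\sqrt n=o(\sqrt d)$, \eqref{eq:ident} gives
\begin{equation}\label{eq:band}
 \Pr\nolimits_p[s]=e^{-H(p)+o(\sqrt d)},\qquad \sigma_s^d=V^{d/2}e^{o(\sqrt d)},\qquad n/9\le\sigma_s^2\le2V .
\end{equation}

Put $u_s=Ps/\sigma_s$ and $\rho_{ss'}=u_s\cdot u_{s'}$. For $s\in\cB_0$ and every integer $j\ge1$, we claim that
\begin{equation}\label{eq:near}
 \#\{s'\in\cB_0:\ V(1-\rho_{ss'}^2)\le j+1\}\le Cn\binom n{\le36j}.
\end{equation}
Indeed, such an $s'$ is at distance $\sigma_{s'}(1-\rho_{ss'}^2)^{1/2}\le2\sqrt j$ from the plane spanned by $p$ and $s$. The disc of radius $\sqrt n$ in this plane has a $1$-net of size $Cn$, and $s'$ is within $3\sqrt j$ of a net point. Two binary vectors within $3\sqrt j$ of the same point differ in at most $36j$ coordinates, which proves \eqref{eq:near}.

Join distinct $s,s'\in\cB_0$ by an edge if $V(1-\rho_{ss'}^2)<1$. By \eqref{eq:near}, this graph has a proper colouring with $n^{38}$ colours. Let $\cB$ be the heaviest colour class, so that $\Pr_p[\cB]\ge n^{-39}$, and let $\nu=\Pr_p[\,\cdot\mid\cB]$. By \eqref{eq:band} and the definition of $\Lambda$,
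\begin{equation}\label{eq:atom}
 \nu(s)\le e^{-\Lambda+o(\sqrt d)}(2\eps)^d(2\pi V)^{-d/2}\le(0.8\,\eps)^dV^{-d/2}.
\end{equation}

Let $K=\{x\in\R^d:\|x\|_\infty\le(1-2/d)\eps,\ |\hth\cdot x|\le1\}$. By Chebyshev's inequality for a uniform point of the cube, $\vol(K)\ge c(2\eps)^d$. Set
\[
 Q_s=\sigma_s^{-1}\Sigma^{-1/2}(z-b_s+K).
\]
By (iii) and the definition of $\cB_0$, every $y\in Q_s$ has $|\hth\cdot y|=O(w^{1/4})$ and $\|\Pi y\|=O(\sqrt{\alpha w})$. So $\|y\|^2\le w$. We now check the three hypotheses of Lemma~\ref{lem:hit}.

(a) Since $Ps=P(s-p)$, we have $e^{v\cdot u_s}\le1+\exp(3\,Pv\cdot(s-p)/\sqrt n)$. By (T3), the $\nu$-mean of the right side is at most $1+n^{39}e^{9\|v\|^2/(8n)}\le e^{w+2\|v\|^2/n}$.

(b) Fix $s\in\cB$, and group the other $s'\in\cB$ according to $j=\lfloor V(1-\rho_{ss'}^2)\rfloor\ge1$. By \eqref{eq:near}, \eqref{eq:atom} and Lemma~\ref{lem:count}, those with $j\le\delta n$ contribute to $\sum_{s'}\nu(s')(1-\rho_{ss'}^2)^{-d/2}$ at most
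\[
 \sum_{1\le j\le\delta n}Cn\binom n{\le36j}\Bigl(\frac{0.8\,\eps}{\sqrt j}\Bigr)^d\le0.8^de^{o(d)} .
\]
The rest satisfy $1-\rho_{ss'}^2\ge\delta$. By (a), the set of $s'$ with $|\rho_{ss'}|>\frac1{50}$ has $\nu$-measure at most $2e^{w-cn}$. The total is at most $0.8^de^{o(d)}+2\delta^{-d/2}e^{w-cn}\le e^{-d/5}$.

(c) We have $\vol(Q_s)\ge c(2\eps)^d\sigma_s^{-d}$. By \eqref{eq:band} and \eqref{eq:atom}, $\nu(s)(2\pi)^{d/2}/\vol(Q_s)\le e^{-\Lambda+o(\sqrt d)}\le e^{-3w}$.

Finally, $\widetilde X_s=b_s+\sigma_s\Sigma^{1/2}Gu_s$ and $\|\sigma_s\Sigma^{1/2}\|\le\sqrt n$. So $\dist(Gu_s,Q_s)\le\eps/n^2$ implies that $\widetilde X_s$ is within $\eps/d$ of $z+K$.
\end{proof}

It remains to pass from most targets to all of them. Let $r$ be the power of two in $(w/2,w]$, and put
\[
 J=\lceil2\log_2(1/\alpha)\rceil,\qquad L=1000\,Jd/r .
\]
By \eqref{eq:regime} and \eqref{eq:w},
\begin{equation}\label{eq:L}
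 r+J=o(\sqrt d),\qquad L\to\infty,\qquad L=o(w^2),\qquad L=o(\sqrt{nd}/w).
\end{equation}

\begin{lemma}\label{lem:amplify}
Let $U\subseteq\R^d$ be a Borel set with $\mu_{1+r/2}(U)\le e^{-L}$, and let $X'_1,\dots,X'_{r+J}$ be independent with law $\mu_1$. Then w.h.p., uniformly in $U$, the set
\[
 U^*=\Bigl\{z:\ \|z\|\le2\sqrt d,\ \ z-\sum_{i\in S}X'_i\in U\text{ for all }S\subseteq[r+J]\Bigr\}
\]
has volume at most $e^{-n/\alpha}$.
\end{lemma}

\begin{proof}
Take an $r\times r$ Hadamard matrix with rows $h_0=\one,h_1,\dots,h_{r-1}$, and let $W_i=\frac12\sum_{j\le r}h_{ij}X'_j$. The $W_i$ are independent with law $\mu_{r/4}$, and $W_0+W_i$ is a subset sum for each $i\ge1$. Let
\[
 U_1=\{z:\ z-W_0-W_i\in U\text{ for all }1\le i<r\}.
\]
Let $Y\sim\mu_1$ be independent of everything else. The vector $Y-W_0-W_1$ has law $\mu_{1+r/2}$. So, by Markov's inequality, $\beta:=\Pr[Y-W_0-W_1\in U\mid W_0]\le e^{-L/2}$ w.h.p. The squared correlation between corresponding coordinates of $Y$ and $Y-W_1$ is $\varrho^2=1/(1+r/4)$, and $1+\varrho^2(r-2)\le5$. Hence (T5) gives
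\[
 \E[\mu_1(U_1)\mid W_0]=\E_Y\bigl[\Pr[Y-W_0-W_1\in U\mid Y,W_0]^{\,r-1}\bigr]\le\beta^{(r-1)/5}.
\]
W.h.p.\ the right side is at most $e^{-90Jd}$, so w.h.p.\ $\mu_1(U_1)\le e^{-50Jd}$. In that case $K_0=U_1\cap\{\|z\|\le5\sqrt{Jd}\}$ has volume at most $(2\pi)^{d/2}e^{25Jd/2-50Jd}\le e^{-d}$.

For $1\le j\le J$, let $K_j=K_{j-1}\cap(K_{j-1}+X'_{r+j})$. Since $\varphi_1\le(2\pi)^{-d/2}$,
\[
 \E\bigl[\vol(K_j)\bigm|X'_1,\dots,X'_{r+j-1}\bigr]\le(2\pi)^{-d/2}\vol(K_{j-1})^2 .
\]
Except with probability $J(2\pi)^{-d/2}$, we therefore have $\vol(K_j)\le\vol(K_{j-1})^2$ for all $j$. Then $\vol(K_J)\le e^{-d2^J}\le e^{-n/\alpha}$. By (T1), w.h.p.\ every subset sum of the last $J$ vectors has norm at most $3\sqrt{Jd}$, and in that case $U^*\subseteq K_J$.
\end{proof}

\begin{corollary}\label{cor:above}
For every fixed $\kappa>0$, $\ \Pr[\Lambda_n\ge\kappa\sqrt d\ \text{ and }\ N>n+r+J]\to0$.
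\end{corollary}

\begin{proof}
Let $U$ be the set of $z\in\R^d$ with $\|Xs-z\|_\infty>(1-1/d)\eps$ for all $s$. Define $\widetilde U$ in the same way from the vectors $\widetilde X_s$. For good data with $\Lambda\ge\kappa\sqrt d/2$, Lemma~\ref{lem:typical} and $1+r/2\le w$ give
\[
 \E\bigl[\mu_{1+r/2}(\widetilde U)\bigm|\cD\bigr]\le e^{-cw^2}+e^{-d/2}+2e^{-\sqrt{nd}/(2w)}\le e^{-2L}.
\]
The second and third terms bound the measure of the targets excluded from that lemma, and the last step is \eqref{eq:L}. By Markov's inequality and Lemma~\ref{lem:decomp}, w.h.p.\ the inequality $\Lambda_n\ge\kappa\sqrt d$ implies $\mu_{1+r/2}(U)\le e^{-L}$.

Now condition on $X$, and apply Lemma~\ref{lem:amplify} with $X'_i=X_{n+i}$. If some $z\in[-1,1]^d$ has $N_z>n+r+J$, then $z+[-\eps/d,\eps/d]^d\subseteq U^*$. By \eqref{eq:regime}, this cube has volume at least $e^{-Cn}>e^{-n/\alpha}$. So w.h.p.\ no such $z$ exists.
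\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Xi=(\|X_1+\dots+X_{n_0}\|^2/n_0-d)/(2\sqrt d\ln2)$. By the central limit theorem, $\Xi$ converges in law to $\cN(0,1/(2\ln^22))$.

For fixed $x$, take $n=\lfloor n_*+x\sqrt d\rfloor$. Claim~\ref{cl:scalar} gives $\Psi(n)=x\sqrt d\ln2+o(\sqrt d)$. The sums of the first $n$ and of the first $n_0$ vectors have correlation $1-o(1)$ in each coordinate. By (T1),
\[
 \Lambda_n=(x-\Xi)\sqrt d\ln2+o_P(\sqrt d).
\]
Fix $\kappa>0$ and a target $z$ with $\eps<\|z\|_\infty\le1$. By Lemma~\ref{lem:below} and Corollary~\ref{cor:above}, the following two implications hold w.h.p.:
\[
 \Xi\ge x+\kappa\ \Longrightarrow\ N_z>n_*+x\sqrt d,\qquad\quad \Xi\le x-\kappa\ \Longrightarrow\ N\le n_*+(x+\kappa)\sqrt d .
\]
Apply them to the finitely many $x\in\kappa\mathbb Z$ in an arbitrarily large bounded interval. Since $\Xi$ is tight, w.h.p.
\[
 \Xi-2\kappa\le\frac{N_z-n_*}{\sqrt d}\le\frac{N-n_*}{\sqrt d}\le\Xi+3\kappa .
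\]
As $\kappa$ is arbitrary, \eqref{eq:main} holds for both $N$ and $N_z$, and the limit law follows.
\end{proof}

\section{Application to Neural Net Evolution}\label{sec:nne}

We consider the Gaussian variant, studied in \cite{BCC22}, of the Neural Net Evolution model of \cite{GLP19}. Each of $n$ genes carries a tensor $\Theta^{(i)}\in\R^{\ell\times k\times k}$, and all entries are independent standard normal variables. A genotype $s\in\{0,1\}^n$ encodes the ReLU network of depth $\ell$ and width $k$ whose weights are $\sum_is_i\Theta^{(i)}$. Call the genes \emph{$\eps$-universal} if every weight tensor with entries in $[-1,1]$ is matched, entry by entry and up to error $\eps$, by some genotype.

The number of genes shown to suffice in \cite{BCC22} is at least cubic in the number $\ell k^2$ of weights. Reading each tensor as a vector, Theorem~\ref{thm:main} gives the transition itself.

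\begin{corollary}
Let $d=\ell k^2\to\infty$, and let $\eps\in(0,1)$ satisfy $\ln\ln\frac3\eps=o(\sqrt d)$. For fixed $x\in\R$, the probability that $\lfloor n_*(d,\eps)+x\sqrt d\rfloor$ Gaussian genes are $\eps$-universal tends to $\Pr[Z\le x\sqrt2\ln2]$. In particular, the threshold is at $(1+o(1))\log_2(\sqrt d/\eps)$ genes per weight.
\end{corollary}

\section{Tightness of analysis}\label{sec:tight}

The limit law in Theorem~\ref{thm:main} is nondegenerate, so no deterministic formula predicts $N$ to within $o(\sqrt d)$. Some conditioning is also necessary, because the expected number of solutions is already exponentially large well below the window.

\begin{lemma}
Let $\eps$ and $z$ be as in Theorem~\ref{thm:main}, and let $n=\lfloor n_*-d/5\rfloor$. For large $d$, the expected number of subsets of $[n]$ whose sum approximates $z$ is at least $e^{d/100}$. Nevertheless, w.h.p.\ there is no such subset.
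\end{lemma}

\begin{proof}
There are at least $2^n/(n+1)$ subsets of size $\lfloor n/2\rfloor$. Each approximates $z$ with probability at least $(2\eps)^d(\pi n)^{-d/2}e^{-O(d/n)}$. The logarithm of the expectation is thus at least
\[
 \Psi(n)+nR(d/n)-\frac d2\ln2-o(d)=\Bigl(\frac12-\frac7{10}\ln2-o(1)\Bigr)d\ge\frac d{100}.
\]
The second assertion follows from Theorem~\ref{thm:main}.
\end{proof}

Our argument loses $O(\log n)$ vectors in several places, and the hypothesis on $\eps$ is what makes this smaller than the window. We make no claim about the law of $N$ when $d$ is fixed, or when $\ln\ln\frac3\eps$ is of order $\sqrt d$ or larger.

\appendix

\section{Tools}\label{app:tools}

\subsection{Concentration and comparison bounds}

\begin{itemize}
\item[(T1)] An $a\times b$ matrix with independent standard normal entries has norm at most $\sqrt a+\sqrt b+t$, except with probability $e^{-t^2/2}$. If $Y,Y'\sim\mu_1$ are jointly normal with cross-covariance $\varrho\,\Id$, then $\|Y\|^2-\|Y'\|^2$ has mean $0$ and variance $4d(1-\varrho^2)$.

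\item[(T2)] (Vapnik--Chervonenkis; see \cite[Chapters 12--13]{DGL96}.) For $n>d$ i.i.d.\ points in $\R^d$, the empirical measure of every half-space is within $t$ of its probability, except with probability $8(en/(d+1))^{d+1}e^{-nt^2/32}$.

\item[(T3)] (Hoeffding.) For $s\sim\Pr_p$, we have $\E e^{v\cdot(s-p)}\le e^{\|v\|^2/8}$, and hence $\Pr_p[|v\cdot(s-p)|>t]\le2e^{-2t^2/\|v\|^2}$. Similarly, a continuous local martingale $Y$ with $Y_0=0$ satisfies $\Pr[\exists t:\ Y_t\le-a,\ [Y]_t\le b]\le e^{-a^2/(2b)}$ for $a,b>0$.

\item[(T4)] (Gross's logarithmic Sobolev inequality \cite{Gro75} with Pinsker's inequality.) If a probability measure $\nu$ has a smooth density $f$ with respect to a standard normal law, then their squared total variation distance is at most $\frac14\E_\nu\|\nabla\ln f\|^2$.

\item[(T5)] (Nelson \cite{Nel73}.) For $Y,Y'$ as in (T1) and $b\ge1$, we have $\|\E[f(Y')\mid Y]\|_{L^b}\le\|f(Y')\|_{L^a}$ whenever $a\ge1+\varrho^2(b-1)$.

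\item[(T6)] Let $\cC\subseteq\R^n$ be nonempty, compact and convex, let $P$ be an orthogonal projection, and let $y\colon\R^n\to\R^d$ be affine. Let $G$ be a Gaussian matrix, and let $g\in\R^d$ and $h\in\R^n$ be independent standard normal vectors. Define the events
\[
 \mathcal E=\{\exists m\in\cC:\ GPm=y(m)\},\qquad \mathcal E'=\bigl\{\exists m\in\cC:\ \bigl\|\,\|Pm\|g-y(m)\bigr\|\le h\cdot Pm\bigr\}.
\]
Then $\Pr[\mathcal E]\le2\Pr[\mathcal E']$ and $\Pr[\mathcal E^c]\le2\Pr[(\mathcal E')^c]$.
\end{itemize}

Tool (T6) follows from the convex Gaussian min-max theorem \cite{Gor88,TOH15}. For compact convex domains and a continuous convex-concave $f$, that theorem compares
\[
 \Phi=\min_x\max_v\{v\cdot Gx+f(x,v)\}\quad\text{and}\quad\Phi'=\min_x\max_v\{\|x\|\,g\cdot v-\|v\|\,h\cdot x+f(x,v)\}.
\]
It states that $\Pr[\Phi<t]\le2\Pr[\Phi'\le t]$ and $\Pr[\Phi>t]\le2\Pr[\Phi'\ge t]$ for all $t$. Apply it with $\|v\|\le1$, $x=(P+\tau\Id)m$ and $f=-v\cdot y(m)$, where $\tau>0$ makes the change of variables invertible. Letting $\tau\downarrow0$ and then $t\downarrow0$ gives (T6).

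\subsection{Claims}

\begin{claim}\label{cl:scalar}
Let $Y=\gamma+\sqrt\gamma Z$ and $q=q(\gamma)$. Then
\[
 \E\tanh^2Y=q,\qquad \E[Z\tanh Y]=\sqrt\gamma\,(1-q),\qquad \E[Y\tanh Y-\ln\cosh Y]=I(\gamma).
\]
For small $\alpha_0$, the function $R$ is smooth on $[0,\alpha_0]$, satisfies \eqref{eq:R}, and has $R'(\alpha)=\frac12+O(\alpha)$. Moreover, $\Psi'(n)=\ln2+O(d/n)$, and for large $d$ the zero $n_*$ exists, is unique and satisfies \eqref{eq:nstar}.
\end{claim}

\begin{proof}
The density of $Y$ is $e^y$ times an even function, and $e^y(\tanh y-\tanh^2y)=\tanh y/\cosh y$ is odd. This gives the first identity. Gaussian integration by parts gives the second. Together they imply $\E[Y\tanh Y]=\gamma$, and hence the third.

For $f=\tanh$, $f=\ln\cosh$, and their derivatives, $\frac d{d\gamma}\E f(Y)=\E[f'(Y)+\frac12f''(Y)]$. So $q$ and $I$ are smooth on $[0,\infty)$, with $I'=(1-q)/2$ and $q=\gamma-\gamma^2+O(\gamma^3)$. By the inverse function theorem, $\gamma(\alpha)$ is smooth near $0$, and $q(\gamma(\alpha))=\alpha+O(\alpha^3)$. Differentiating $R=I(\gamma)+\frac\alpha2\ln(\alpha/\gamma)$ and using $I'(\gamma)=\alpha/(2\gamma)$ gives $R'=\frac12+\frac12\ln(1-q)$. This yields \eqref{eq:R} and the estimates on $R'$ and $\Psi'$.

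For small $\alpha_0$, we have $\Psi'\ge\frac12$ on $[d/\alpha_0,\infty)$. Also, $\Psi(d/\alpha_0)=O(d)-d\ln(\sqrt d/\eps)<0$ for large $d$. So $n_*$ exists and is unique. The ratio $u=n_*/d$ solves
\[
 u\ln2=\ln\frac{\sqrt d}\eps+\frac12\ln\frac{\pi u}8+\frac12+O(1/u).
\]
Hence $u\sim\log_2(\sqrt d/\eps)$, and substituting this back gives \eqref{eq:nstar}.
\end{proof}

\section{Proofs omitted}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:count}}

If $j\le\sqrt d$, then $\binom n{\le36j}\le(n+1)^{36\sqrt d}=e^{o(d)}$ and $\eps/\sqrt j\le1$. If $j>\sqrt d$, then $(\eps/\sqrt j)^d\le(\eps/d)^{d/4}\le e^{-c_1n}$ for a universal $c_1>0$, by \eqref{eq:regime}. It suffices to choose $\delta$ so small that $\binom n{\le36\delta n}\le e^{c_1n}$. \qed

\subsection{Proof of Lemma~\ref{lem:value}}

Let $T=A\one$ and $d'=\|T\|^2/n$. Condition on $(T,\zeta)$. It is enough to treat values with $d'=d+O(\sqrt d)$ and $\|\zeta\|\le2\sqrt d$. Substitute $p=(\one-m)/2$ with $m\in[-1,1]^n$, and write $F(m)=\cF(p)$. By \eqref{eq:D}, $\nabla^2F\preceq-\frac12\Id$. We have to show that the constrained maximum is $f+o_P(\sqrt d)$, where
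\[
 f=F(0)-nR(\alpha)-\tfrac12(d'-d),\qquad F(0)=n\ln2-\frac d2\ln\frac{\pi n}2 .
\]
Fix $\kappa>0$, and let $\cC_\pm=\{m:F(m)\ge f\pm\kappa\sqrt d\}$. These sets are compact and convex. Since $F(0)-f\sim d/2$ and $F(m)\le F(0)-\|m\|^2/4$, they contain $0$ and lie in the ball $\|m\|\le2\sqrt d$.

Let $P_1$ be the projection onto $\one^\perp$, and let $\bar m=m\cdot\one/n$. The constraint $Ap=\zeta$ reads
\[
 AP_1m=y(m),\qquad y(m)=(1-\bar m)T-2\zeta ,
\]
and $AP_1$ is independent of $(T,\zeta)$. By (T6), it suffices to show that w.h.p.\ the inequality
\begin{equation}\label{eq:aux}
 h\cdot P_1m-\bigl\|\,\|P_1m\|g-y(m)\bigr\|\ge0
\end{equation}
has a solution in $\cC_-$ and none in $\cC_+$.

Uniformly over $\|m\|\le2\sqrt d$, we have $|\bar m|\le2\sqrt\alpha$, so $h\cdot P_1m=h\cdot m+O_P(\sqrt d)$. Next, $\|g\|^2=d'+O_P(\sqrt d)$, $g\cdot T=O_P(\sqrt{nd})$, and $\|\one-m\|^2=n(1-\bar m)^2+\|P_1m\|^2$. Hence
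\[
 \bigl\|\,\|P_1m\|g-(1-\bar m)T\bigr\|^2=d'\|\one-m\|^2+O_P(d\sqrt n),
\]
where the main term has order $nd$. So the left side of \eqref{eq:aux} equals $S(m)+O_P(\sqrt d)$, uniformly on this ball, for the concave function
\[
 S(m)=h\cdot m-\sqrt{d'}\,\|\one-m\| .
\]

\emph{A family of test points.} For $\beta$ with $n\beta=d+O(\sqrt d)$, let $\gamma=\gamma(\beta)\sim\alpha$ and $q=q(\gamma)\sim\alpha$. Define $m^\beta_i=\tanh(\gamma+\sqrt\gamma\,h_i)$. A Bernoulli variable of mean $(1-\tanh u)/2$ has entropy $\ln2-(u\tanh u-\ln\cosh u)$, and the bracket lies in $[0,u^2]$. By Claim~\ref{cl:scalar} and Chebyshev's inequality,
\begin{align*}
 \|m^\beta\|^2&=nq+O_P(\sqrt{\alpha d}), & H\bigl((\one-m^\beta)/2\bigr)&=n\ln2-nI(\gamma)+O_P(\sqrt{\alpha d}),\\
 \|\one-m^\beta\|^2&=n(1-q)+O_P(\sqrt d), & h\cdot m^\beta&=n\sqrt\gamma\,(1-q)+O_P(\sqrt d).
\end{align*}
Using $\gamma(1-q)=\beta$ and $R'=\frac12+O(\alpha)$, we obtain
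\begin{align}
 S(m^\beta)&=\sqrt{n(1-q)}\,\bigl(\sqrt{n\beta}-\sqrt{d'}\bigr)+O_P(\sqrt d),\label{eq:S}\\
 F(m^\beta)&=F(0)-nR(\beta)+o_P(\sqrt d)=f-\tfrac12(n\beta-d')+o_P(\sqrt d).\label{eq:F}
\end{align}

\emph{A solution in $\cC_-$.} Take $n\beta=d'+\kappa\sqrt d$. By \eqref{eq:F}, $m^\beta\in\cC_-$ w.h.p. By \eqref{eq:S}, $S(m^\beta)=(\kappa/2+o_P(1))\sqrt n$. Since $\sqrt d=o(\sqrt n)$, the point $m^\beta$ satisfies \eqref{eq:aux} w.h.p.

\emph{No solution in $\cC_+$.} Take $n\beta=d'$, and consider the strongly concave function $\mathcal L=F+\sqrt\gamma\,S$. At $m=m^\beta$, w.h.p.,
\[
 \nabla\mathcal L(m)=\Bigl(\frac d{n-\|m\|^2}-\gamma\Bigr)m+\Bigl(\frac{\sqrt{\gamma d'}}{\|\one-m\|}-\gamma\Bigr)(\one-m).
\]
Both coefficients are $O_P(\alpha/\sqrt d)$, so this gradient has norm $o_P(1)$. By strong concavity, \eqref{eq:S} and \eqref{eq:F},
\[
 \max\mathcal L\le\mathcal L(m^\beta)+\|\nabla\mathcal L(m^\beta)\|^2=f+o_P(\sqrt d).
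\]
Every $m\in\cC_+$ satisfying \eqref{eq:aux} has $S(m)\ge-O_P(\sqrt d)$. Consequently
\[
 F(m)\le\mathcal L(m)+O_P(\sqrt{\alpha d})\le f+o_P(\sqrt d),
\]
with error terms that do not depend on $m$. W.h.p.\ this contradicts the definition of $\cC_+$. \qed

\end{document}
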